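# First-order transitions for truncated linear statistics of random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the truncated linear statistics $s=N^{-1}\sum_{n\le K}f(\lambda_n)$ of the $K$ largest eigenvalues of a random matrix, with $K/N\to\kappa\in(0,1)$. Grabsch found a transition of infinite order when $\lambda_K$ crosses an extremum of $f$, and argued that it is universal near the typical value of $s$. We prove that the crossing can instead be a jump, at which the large deviation function has a corner. In a Jacobi ensemble this already happens for a quadratic $f$, at small $s$ and $\kappa$ close to $1/\sqrt2$. In the Gaussian ensembles, $f(\lambda)=\sin^2\lambda$ gives infinitely many corners as $s\to0$, for every $\kappa$. Near the typical line of the Gaussian ensembles we find a sharp threshold. Corners are excluded when $f'$ is bounded and Dini continuous and $f$ is not constant on the relevant part of the spectrum. For every concave modulus of continuity that fails Dini's condition, there is a convex $f$ whose corners accumulate on this line.

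## 1 Introduction

Random matrices describe, among many other systems, the transmission eigenvalues of a chaotic cavity [1] and the positions of trapped fermions [2]. In both cases the eigenvalues have a joint density

$$P(\lambda_1,\dots,\lambda_N)\propto\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_n e^{-\frac{\beta N}{2}V(\lambda_n)} .$$

We allow any $\beta>0$. We use the Gaussian ensembles, $V(\lambda)=\lambda^2$ on $\mathbb R$, and the Jacobi ensembles with $V=0$ on $[0,1]$.

The large deviations of a linear statistics $\sum_nf(\lambda_n)$ are obtained by minimising the energy of a Coulomb gas under a constraint. Changes in the shape of the minimiser produce phase transitions, as for the shot noise [3] or for $\sum_n|\lambda_n|^m$ [4]. The energy is strictly convex and the constraint is linear. At order $N^2$ the large deviation function is therefore convex, and two minimisers never coexist. Discontinuous behaviour is known in other regimes, for instance when one eigenvalue detaches [5] or when the test function lives on the microscopic scale [6].

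Grabsch, Majumdar and Texier [7] studied the truncated linear statistics

$$s=\frac1N\sum_{n=1}^Kf(\lambda_n),\qquad\lambda_1>\dots>\lambda_N,\qquad K/N\to\kappa\in(0,1).$$

For monotone $f$ they found a transition of infinite order at the typical value $s_0(\kappa)$. The analogous transitions of the one-dimensional plasma are of third order [8]. Grabsch [9] then treated non-monotone $f$. For $f(\lambda)=\lambda^2$ in the Gaussian ensembles he found a second line $s_1(\kappa)$ of infinite-order transitions, on which $\lambda_K$ passes through the extremum of $f$. He argued that this picture holds near the line $s_0(\kappa)$ for every ensemble and every $f$, and noted that other phases might appear further away.

Our aim is to find how far this picture extends. Truncation makes the constraint nonlinear, so convexity no longer guarantees that the minimiser moves continuously. We show that continuity can fail, and we identify the regularity of $f$ that restores it near the typical line. To our knowledge, these are the first examples of first-order transitions for truncated linear statistics of the top eigenvalues.

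### 1.1 Main results

The distribution of $s$ behaves as $\exp[-\frac{\beta N^2}{2}\Phi_\kappa(s)]$, with

$$\Phi_\kappa(s)=\min\{\mathscr E[\rho]:S[\rho]=s\}-\mathscr E[\rho_0].\tag{1}$$

Here $\mathscr E$ is the Coulomb energy, $\rho_0$ is its unconstrained minimiser, and $S[\rho]$ is the integral of $f$ over the top fraction $\kappa$ of $\rho$. A minimiser in (1) is called *optimal*. We write $c$ for the lower edge of its top fraction, and $c_0(\kappa)$ for the value of $c$ at $\rho_0$. We say that $\Phi_\kappa$ has a *corner*, or a first-order transition, at $s$ if

$$\limsup_{\tau\downarrow0}\frac{\Phi_\kappa(s+\tau)+\Phi_\kappa(s-\tau)-2\Phi_\kappa(s)}{\tau}<0 .$$

A function with a corner is neither differentiable nor convex.

The first example keeps a quadratic $f$ and changes the ensemble. It is the shot noise carried by the $K$ most open channels of a chaotic cavity.

**Theorem 1.** *Take $V=0$ on $[0,1]$ and $f(\lambda)=\lambda(1-\lambda)$. For every small enough $s>0$ there is $\kappa(s)<1/\sqrt2$ such that $\Phi_{\kappa(s)}$ has a corner at $s$, and $\kappa(s)\to1/\sqrt2$ as $s\to0$. Two optimal measures coexist there, one with $c=O(s\ln\frac1s)$ and one with $1-c=O(s\ln\frac1s)$.*

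The second example keeps the Gaussian ensembles and uses a bounded entire function.

**Theorem 2.** *Take $V(\lambda)=\lambda^2$, $f(\lambda)=\sin^2\lambda$ and any $\kappa\in(0,1)$. Then $\Phi_\kappa$ has infinitely many corners. More precisely, let $0<a_*<r_*$ be the unique solution of*

$$(r_*+a_*)^2(2r_*-a_*)=3\pi\kappa,\qquad(r_*^2-a_*^2)^2=4\pi(1-\kappa)a_* .\tag{2}$$

*For every large $n$ there is a corner at a point $s^{(n)}$ with $\ln(1/s^{(n)})\sim(\pi n/a_*)^3$. Two optimal measures coexist there, with $c$ on opposite sides of the maximum $-(n+\frac12)\pi$ of $f$.*

Thus the picture of [9] cannot be made global, even for analytic data. The last theorem concerns the neighbourhood of the typical line. For a positive nondecreasing function $\omega$ on $(0,\infty)$, set

$$\Omega=\int_0^1\frac{\omega(t)}{t}\,dt .$$

Dini's condition is $\Omega<\infty$.

**Theorem 3.** *Take $V(\lambda)=\lambda^2$, so that $\rho_0(x)=\frac1\pi\sqrt{2-x^2}$.*

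*(a) For each $\varepsilon>0$ there is $\eta_0>0$ with the following property. If $\varepsilon\le\kappa\le1-\varepsilon$, $|f'|\le1$, $|f'(x)-f'(y)|\le\omega(|x-y|)$ and*

$$|\mu|\le\eta_0,\qquad|\mu|\,\Omega\le(1-\varepsilon)\,2\pi^2\rho_0(c_0(\kappa)),\tag{3}$$

*then $\mathscr E+\mu S$ has a unique minimiser. Consequently, if $\Omega<\infty$ and $f$ is not constant on $[c_0(\kappa),\sqrt2]$, the point $(\kappa,s_0(\kappa))$ has a neighbourhood in which the optimal measure is unique and $\Phi$ is convex and differentiable in $s$.*

*Conversely, let $\omega\le1$ be concave, let $0<\alpha\le1$, and put*

$$f(x)=\int_0^x\omega\quad(x\ge0),\qquad f(x)=\alpha\int_0^{|x|}\omega\quad(x<0).\tag{4}$$

*(b) If $\Omega=\infty$, then for every small $\delta>0$ there is $\kappa_\delta$ such that $\Phi_{\kappa_\delta}$ has a corner at $s_0(\kappa_\delta)+\delta$, and $\kappa_\delta\to\frac12$ as $\delta\to0$.*

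*(c) If $\Omega$ is finite and large enough in terms of $\varepsilon$, and $\mu=-(1+\varepsilon)2\pi^2\rho_0(0)/\Omega$, then $\mathscr E+\mu S$ has at least two minimisers for some $\kappa$ with $|\kappa-\frac12|\le|\mu|$.*

The function (4) is convex, and its derivative has modulus of continuity at most $(1+\alpha)\omega$. So (b) shows that Dini's condition cannot be weakened, and (c) with small $\alpha$ shows that the constant $2\pi^2$ in (3) cannot be increased.

Part (b) covers $f(\lambda)=|\lambda|$, and also $C^1$ functions that behave as $|\lambda|/\ln(1/|\lambda|)$ at the origin. For these functions, first-order transitions accumulate at the point where the two lines of [9] meet. By contrast, the transition of the full sum $\sum_n|\lambda_n|$ is argued in [4] to be of infinite order.

### 1.2 Outline of the paper

Section 2 sets up the Coulomb gas and gives a criterion for a corner. Sections 3 and 4 apply it to the two examples, and Section 5 proves Theorem 3. Standard facts of potential theory and one technical estimate are placed in the appendices. The letter $C$ denotes a constant that may change from line to line.

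## 2 The Coulomb gas with a nonlinear constraint

### 2.1 The variational problem

For a probability measure $\rho$ on the domain of the ensemble, let

$$U^\rho(x)=-\int\ln|x-y|\,d\rho(y),\qquad\mathscr E[\rho]=\int(U^\rho+V)\,d\rho,\qquad u(x)=\rho((x,\infty)).$$

All measures below have finite energy, so $u$ is continuous. As in [9], write $\{u=\kappa\}=[b,c]$, and let $\rho_L$ and $\rho_R$ be the restrictions of $\rho$ to $x\le b$ and $x\ge c$. Then $S[\rho]=\int f\,d\rho_R$. The function $f$ is always Lipschitz. Writing $\wedge$ and $\vee$ for minimum and maximum, we have

$$S[\rho_1]-S[\rho_2]=\int f'(x)\,(u_1\wedge\kappa-u_2\wedge\kappa)\,dx .\tag{5}$$

The energy is strictly convex:

$$\mathscr E[t\rho_1+(1-t)\rho_2]=t\mathscr E[\rho_1]+(1-t)\mathscr E[\rho_2]-t(1-t)\|u_1-u_2\|^2,\tag{6}$$

where

$$\|v\|^2=\frac12\iint\Big(\frac{v(x)-v(y)}{x-y}\Big)^2dx\,dy=\int_0^\infty k\,|\hat v(k)|^2\,dk .$$

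We use the distance $\int|u_1-u_2|\,dx$. For this distance $S$ is continuous and the sublevel sets of $\mathscr E$ are compact.

The empirical measure obeys a large deviation principle in the weak topology, with speed $\beta N^2/2$ and rate $\mathscr E-\mathscr E[\rho_0]$ [10, 11]. It extends to our distance by exponential tightness, since $\sum_n\lambda_n^2$ has a Gamma law in the Gaussian case. The contraction principle gives (1).

### 2.2 Multipliers and corners

Item (i) below is a one-sided form of the thermodynamic identity used in [7, 9].

**Lemma 1.** *Let $\rho$ be optimal at $(\kappa,s)$, and suppose that $f$ is not $\rho_R$-almost everywhere constant. There is a number $\mu$, the multiplier of $\rho$, for which the following hold.*

*(i) $\Phi_\kappa(s+\tau)\le\Phi_\kappa(s)-\mu\tau+O(\tau^2)$ as $\tau\to0$.*

*(ii) If $\sigma([z,\infty))=\kappa$ for some $z\in[b,c]$, then $\mathscr E[\sigma]+\mu S[\sigma]\ge\mathscr E[\rho]+\mu s$.*

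*(iii) If $f\in C^1$, and $\xi$ is bounded and Lipschitz (and vanishes at $0$ and $1$ in the Jacobi case), then*

$$\int V'\xi\,d\rho+\mu\int f'\xi\,d\rho_R=\iint\frac{\xi(x)-\xi(y)}{x-y}\,d\rho(x)\,d\rho(y).\tag{7}$$

*(iv) If $s<s_0(\kappa)$, then $\rho$ minimises $\mathscr E$ on $\{S\le s\}$ and $\mu\ge0$. The symmetric statement holds for $s>s_0(\kappa)$.*

*(v) If $(\kappa_n,s_n)\to(\kappa,s)$, any sequence of optimal measures at $(\kappa_n,s_n)$ has a subsequence converging to an optimal measure at $(\kappa,s)$.*

*Proof.* Choose a bounded $\phi$ with $\int\phi\,d\rho_R=0$ and $\int f\phi\,d\rho_R=1$, and put $\rho^\tau=\rho+\tau\phi\rho_R$. For small $\tau$ we have $S[\rho^\tau]=s+\tau$, and $\mathscr E[\rho^\tau]$ is a quadratic polynomial in $\tau$. Let $-\mu$ be its derivative at $0$. This gives (i).

For (ii), consider $(1-t)\rho^\tau+t\sigma$, with $\tau=O(t)$ chosen to keep $S=s$. Optimality shows that $\mathscr E+\mu S$ has a nonnegative derivative at $\rho$ along the segment to $\sigma$. On this segment $S$ is affine and $\mathscr E$ is convex, so (ii) follows. For (iii), apply the same argument to the image of $\rho^\tau$ under the increasing map $x\mapsto x+t\xi(x)$, with both signs of $t$.

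For (iv), let $S[\sigma]\le s$. The segment from $\sigma$ to $\rho_0$ meets $\{S=s\}$ at an energy at most $\mathscr E[\sigma]$. Taking $\sigma=\rho^\tau$ with $\tau<0$ gives $\mu\ge0$.

For (v), the intermediate value theorem gives $\tau_n\to0$ such that $\rho^{\tau_n}$ satisfies the constraint at $(\kappa_n,s_n)$. Hence $\limsup\Phi_{\kappa_n}(s_n)\le\Phi_\kappa(s)$, and compactness concludes. ∎

In all our examples the level sets of $f$ are countable, so the hypothesis of the lemma is automatic. By (i), **two optimal measures at the same point with different multipliers produce a corner.**

Varying $\rho_L$ and $\rho_R$ separately in (ii) gives the saddle point conditions

$$\begin{aligned}2U^\rho+V&\ge\ell_L\ \text{ on }x\le c,&\quad 2U^\rho+V&\le\ell_L\ \text{ on }\operatorname{supp}\rho_L,\\2U^\rho+V+\mu f&\ge\ell_R\ \text{ on }x\ge b,&2U^\rho+V+\mu f&\le\ell_R\ \text{ on }\operatorname{supp}\rho_R .\end{aligned}\tag{8}$$

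The lower bounds hold outside a set of capacity zero, which is null for $\rho$ and for Lebesgue measure. A minimiser of $\mathscr E+\mu S$ is optimal and satisfies (ii) and (8), whatever $f$ is.

## 3 Application to shot noise

We prove Theorem 1. The gas can make $s$ small in two ways. It can open the top $K$ channels completely. It can also close some of them, which forces all the remaining channels to close too.

Let $0.6\le\kappa\le0.8$, let $s$ be small, and put $\Lambda=\ln(1/s)$. Let $\rho$ be optimal, with multiplier $\mu\ge0$. All estimates are uniform in $\kappa$ and $\rho$. Note that $-\ln|x-y|\ge0$ on $[0,1]^2$.

### 3.1 Two types of optimal measure

Among probability measures on $[0,\infty)$ with mean $1$, the Marchenko–Pastur law on $[0,4]$ has the least logarithmic energy, equal to $\frac12$ [12]. By scaling, a measure $\sigma$ on $[0,\infty)$ with mass $m$ and first moment $t$ satisfies

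$$-\iint\ln|x-y|\,d\sigma\,d\sigma\ge m^2\Big(\ln\frac mt+\frac12\Big),\tag{9}$$

with equality for the rescaled law.

We use two trial measures in Lemma 1(iv). The first spreads mass $\kappa$ uniformly on $[1-s,1]$ and the rest on $[0,\frac12]$. The second places at each endpoint a Marchenko–Pastur law with $m=\frac12$ and $t=s/2$. They give

$$\mathscr E[\rho]\le\kappa^2\Lambda+C,\qquad\mathscr E[\rho]\le\tfrac12\Lambda+\tfrac14+o(1).\tag{10}$$

Take $\xi=x(1-x)(1-2x)$ in (7), and let $\bar x$ be the mean of $\rho$. Since $f'\xi\le f$,

$$\mu s\ge1-2\bar x+2\bar x^2-4\int f\,d\rho\ge\frac12-4\int f\,d\rho .\tag{11}$$

As $\int f\,d\rho\le s+(1-\kappa)/4$, this gives $\mu s\ge\frac1{20}$.

Next contract $\rho_R$ by the map $x\mapsto1-\theta(1-x)$, with $0<\theta<1$. This moves $\rho_R$ away from $\rho_L$, so the energy increases by at most $\kappa^2\ln(1/\theta)$. With $\theta=s/2$, Lemma 1(ii) gives $\mu s\le C\Lambda$.

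Integrating (8) against $\rho_R$ now yields $\kappa\ell_R\le2\mathscr E[\rho]+\mu s\le C\Lambda$. On the support of $\rho_R$ we have $\mu f\le\ell_R$. Hence this support lies within a distance $\epsilon=C\Lambda s$ of $\{0,1\}$, and only two cases remain.

*Type A: $c\ge1-\epsilon$.* Here $u(\frac12)\ge0.6$. Also $\mathscr E[\rho]\ge\kappa^2\ln(1/\epsilon)$, so (10) forces $\kappa^2\le\frac12+o(1)$.

*Type B: $c\le\epsilon$.* Here all the mass lies within $\epsilon$ of $\{0,1\}$. With $m=u(\frac12)$ we get $\mathscr E[\rho]\ge(m^2+(1-m)^2)\ln(1/\epsilon)$. So (10) forces $u(\frac12)\le0.55$ and $\kappa^2\ge\frac12-o(1)$.

### 3.2 A first-order phase transition

Fix $s$. By Lemma 1(v) and the continuity of $u(\frac12)$, the set of $\kappa$ admitting an optimal measure of a given type is closed. The two sets cover $[0.6,0.8]$. Type A occurs at $0.6$ and type B at $0.8$. By connectedness, both occur at some $\kappa=\kappa(s)$, and $\kappa(s)^2\to\frac12$.

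We first locate $\kappa(s)$ more precisely. For the measure of type A, put $p=1-\kappa$ and $t=\int x\,d\rho_L$. The interaction between $\rho_L$ and $\rho_R$ is at least $2\kappa t$, because $-\ln(y-x)\ge x$ for $x<y\le1$. Applying (9) to both parts and minimising over $t$ gives

$$\mathscr E[\rho]\ge\kappa^2\Lambda+\kappa^2\Big(\ln\kappa+\frac12\Big)+p^2\Big(\ln\frac{2\kappa}{p}+\frac32\Big)-o(1).$$

At $\kappa=1/\sqrt2$ the constant term is $0.340\ldots>\frac13$. Comparison with (10) yields

$$\frac12-\kappa(s)^2\ge\frac1{12\Lambda}.\tag{12}$$

For type B, (11) gives $\mu_Bs\ge\frac12-4\epsilon$. For type A, the contraction with $\theta\uparrow1$ gives

$$\kappa^2\ge\mu_A\int(2x-1)(1-x)\,d\rho_R\ge(1-2\epsilon)\mu_As .$$

Since $\epsilon=o(1/\Lambda)$, (12) implies $\mu_A<\mu_B$. This proves Theorem 1. ∎

## 4 Application to trapped fermions

We prove Theorem 2. For $\beta=2$, the statistic is the energy of the $K$ rightmost fermions in a periodic probe potential. When $s$ is small, these particles occupy the wells $x_i=\pi i$. Using one more well on the left lowers their repulsion, but it pushes the other particles back by a whole period.

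Fix $\kappa$, let $s\to0$, and put

$$\Lambda=\ln(1/s),\qquad M=\Lambda^{1/3},\qquad\epsilon=\Lambda^5\sqrt s .$$

Let $\rho$ be optimal, with multiplier $\mu\ge0$. All estimates are uniform in $\rho$.

### 4.1 A discrete model

For $j\ge0$ let

$$H_j=(1-\kappa)x_j^2+\min\Big\{\sum_{i\ge-j}\Big(\frac\Lambda2m_i^2+m_ix_i^2\Big):\ m_i\ge0,\ \sum_{i\ge-j}m_i=\kappa\Big\}.$$

The minimiser is $m_i^{(j)}=(\ell_j-x_i^2)_+/\Lambda$, where $\ell_j$ fixes the total mass. If $x_j/M\to a$, Riemann sums show that $H_j/M^2$ tends to

$$\mathcal H(a)=(1-\kappa)a^2+\max_{r\ge0}\Big\{\kappa r^2-\frac1{2\pi}\int_{-a}^\infty(r^2-y^2)_+^2\,dy\Big\},$$

and that $\sqrt{\ell_j}/M$ tends to the maximiser $r(a)$. The latter solves $\int_{-a}^\infty(r^2-y^2)_+dy=\pi\kappa$, so it is nonincreasing in $a$. Therefore

$$\mathcal H'(a)=2(1-\kappa)a-\frac1{2\pi}\big(r(a)^2-a^2\big)_+^2$$

is strictly increasing, and it is negative at $0$. So $\mathcal H$ has a unique minimiser $a_*$, and $a_*$ and $r_*=r(a_*)$ form the solution of (2).

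Let $q_j=\sum_i(m_i^{(j)})^2$. We claim that if $x_j/M\to a_*$, then

$$M^2(q_j-q_{j+1})\ge\tfrac13(r_*^2-a_*^2)(r_*+a_*)^2-o(1).\tag{13}$$

Indeed, the new well receives a mass $w\sim(r_*^2-a_*^2)/M$. This mass is taken from the $n\sim(r_*+a_*)M/\pi$ wells previously occupied. Each of them loses at most $\vartheta=(\ell_j-\ell_{j+1})/\Lambda$, and loses exactly $\vartheta$ if it stays occupied. Hence $\vartheta\ge w/n$ and $q_j-q_{j+1}\ge2\vartheta(\kappa-w)-w^2$. The first equation of (2) now gives (13).

### 4.2 Localisation in the wells

Spread the masses $m_i^{(j)}$ uniformly on $[x_i,x_i+\sqrt s]$, and the mass $1-\kappa$ on $[-x_j-1/\Lambda,-x_j]$. This trial measure has $S\le s/3$, so

$$\mathscr E[\rho]\le\min_jH_j+C\ln\Lambda\le CM^2 .\tag{14}$$

Let $k(t)=\ln_+(1/|t|)$. We will use repeatedly that

$$0\le k(x-y)+\ln|x-y|\le\ln(1+|x|)+\ln(1+|y|).$$

It follows that $\int x^2d\rho\le CM^2$ and $|c|\le CM$. Replacing $-\ln|\cdot|$ by $k$ then changes the energy by $O(\ln\Lambda)$.

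In Lemma 1(ii), put mass $1-\kappa$ on $[c-1,c]$, and share $\kappa$ equally among the first $\lceil M\rceil$ intervals $[x_i,x_i+\sqrt s]$ to the right of $c$. This gives $\mu s\le CM^2$. Integrating (8) gives $\ell_R\le CM^2$, and therefore

$$x^2+\mu f(x)\le CM^2\quad\text{on }\operatorname{supp}\rho_R .\tag{15}$$

Let $m_i=\rho_R([x_i-\epsilon,x_i+\epsilon])$. Markov's inequality gives $\sum_im_i\ge\kappa-C\Lambda^{-10}$. Only $O(M)$ of the $m_i$ are nonzero, and each is $o(1)$ by (14). So some well with $x_i-\pi/2>c$ has $m_i\ge1/(CM)$.

Apply (7) with $\xi=\sin x\cos x$ on $|x-x_i|\le\pi/2$ and $\xi=0$ elsewhere. The right side is $m_i^2+O(\Lambda^{-10})$, and the left side is at most $CM\sqrt s+2\mu s$. Thus $\mu s\ge1/(CM^2)$.

By (15), the whole support of $\rho_R$ now lies within $\epsilon$ of the wells. In particular $|c+x_j|\le\epsilon$ for a unique integer $j$, which we call the *index* of $\rho$.

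Define the nonnegative quantities

$$e_i=\int_{|x-x_i|\le\epsilon}\int k(x-y)\,d\rho(y)\,d\rho_R(x)-m_i^2\ln\frac1{2\epsilon},\qquad e_L=\iint k\,d\rho_L\,d\rho_L .$$

Since $\ln(1/2\epsilon)=\Lambda/2+O(\ln\Lambda)$,

$$\mathscr E[\rho]\ge(1-\kappa)x_{j\vee0}^2+\sum_i\Big(\frac\Lambda2m_i^2+m_ix_i^2+e_i\Big)+e_L-C\ln\Lambda .$$

Comparison with (14) shows first that $x_j/M\to a_*$. Next put $d_i=m_i-m_i^{(j)}$ and expand around $m^{(j)}$. This gives

$$\frac\Lambda2\sum_id_i^2+\sum_im_i(x_i^2-\ell_j)_++\sum_ie_i+e_L\le C\ln\Lambda .\tag{16}$$

In particular $|d_i|\le CM^{-3/2}\sqrt{\ln\Lambda}$, and $m_{-j}$ is of order $1/M$.

### 4.3 The multiplier

We show that

$$2\mu s=q_j+o(M^{-2}).\tag{17}$$

Apply (7) with $\xi(x)=\frac12\sin(2(x\vee c))$, which satisfies $|\xi|\le\epsilon$ on the support of $\rho$. The left side is $2\mu s+O(M\epsilon)$. On the right side:

- pairs of points of $\rho_R$ in the same well contribute $\sum_im_i^2+O(\epsilon^2)$;
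- pairs of points of $\rho_L$ contribute zero;
- pairs at a distance at least $\sqrt\epsilon$ contribute $O(\sqrt\epsilon)$;
- the remaining pairs contribute at most $2m_{-j}\,\rho_L([c-\sqrt\epsilon,c])\le CM^{-1}\sqrt{e_L/\Lambda}$ in absolute value.

By (16), we obtain $2\mu s=\sum_im_i^2+o(M^{-2})$. In particular $\mu s\le1$.

It remains to compare $\sum_im_i^2$ with $q_j$. Integrating (8) over each well against $\rho_R$ gives

$$\sum_im_i\,|\Lambda m_i+x_i^2-\ell_R|\le2\sum_ie_i+\mu s+C\ln\Lambda\le C\ln\Lambda .$$

Put $\theta=(\ell_R-\ell_j)/\Lambda$. Since $\Lambda m_i+x_i^2=\Lambda d_i+\ell_j+(x_i^2-\ell_j)_+$, another use of (16) yields

$$\sum_im_i|d_i-\theta|\le C\Lambda^{-1}\ln\Lambda .\tag{18}$$

Split the wells $i\ge-j$ into three groups.

- Where $x_i\le\sqrt{\ell_j}-M^{3/4}$, we have $m_i\ge M^{-5/4}/C$. By (18), the sum of $|d_i-\theta|$ over this group is $O(M^{-7/4}\ln\Lambda)$.
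- Where $|x_i-\sqrt{\ell_j}|<M^{3/4}$, the sum of $|d_i|$ is $O(M^{-9/8}\sqrt{\ln\Lambda})$, by (16) and Cauchy–Schwarz.
- Where $x_i\ge\sqrt{\ell_j}+M^{3/4}$, we have $d_i=m_i$, and the sum is $O(M^{-7/4}\ln\Lambda)$ by (16).

All three bounds are $o(1/M)$. The first group contains at least $M/C$ wells, and $\sum_id_i=0$. Hence $\theta=o(M^{-2})$. Finally,

$$\sum_im_i^2-q_j=2\sum_im_id_i-\sum_id_i^2=2\kappa\theta+O(\Lambda^{-1}\ln\Lambda)=o(M^{-2}),$$

which proves (17).

### 4.4 Infinitely many first-order phase transitions

Fix a small $\bar s$ and a large integer $n$, and let $y=-(n+\frac12)\pi$. An optimal measure of index $j\le n$ has $u(y)\ge\kappa$. One of index $j>n$ has $u(y)\le\kappa-1/(CM)$. By Lemma 1(v), the set of $s\in(0,\bar s]$ admitting either given kind is closed in $(0,\bar s]$.

The first set contains $\bar s$, the second contains all small $s$, and together they cover the interval. So they meet at a point $s^{(n)}$.

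At this point there are indices $j\le n<j'$, both asymptotic to $a_*M/\pi$ as $n\to\infty$. This gives $\ln(1/s^{(n)})\sim(\pi n/a_*)^3$. By (13) and (17), the two multipliers differ. This proves Theorem 2. ∎

## 5 The limits of universality

We now prove Theorem 3. By (5) and (6), minimising $\mathscr E+\mu S$ is a two-phase obstacle problem for $u$, of the kind studied in [13], with a coefficient $\mu f'$ of either sign. The comparison and barrier arguments in the appendices are adapted from the theory of such problems [13, 14].

### 5.1 Uniqueness under Dini's condition

Assume the hypotheses of (a), and write $g=\mu f$ and $\eta=|\mu|$. Constants depend only on $\varepsilon$. By (A2) in Appendix A, every minimiser of $\mathscr E+\mu S$ is supported in $[-2,2]$, and its $b$ and $c$ lie within $\eta/2$ of $c_0$. The following estimate is proved in Appendix B.

**Lemma 2.** *Let $\rho$ minimise $\mathscr E+\mu S$. Suppose that $|y-c_0|\le\eta$, $h=g'(y)\ge0$, $0<r\le\eta$ and $[b,c]\subset[y-2r,y+2r]$. Then every interval $[p,q]\subset[y-2r,y+2r]$ satisfies*

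$$\rho([p,q])\ge\Big(\varepsilon\rho_0(c_0)+\frac h{2\pi^2}\ln\frac1r\Big)(q-p)-C\eta r .$$

Suppose that $\rho_1\ne\rho_2$ are both minimisers, and let $v=u_1-u_2$. Along the segment $u_2+tv$, the derivative of $\mathscr E+\mu S$ is nonnegative at $t=0^+$ and nonpositive at $t=1^-$.

For fixed $x$, the function $t\mapsto(u_2+tv)\wedge\kappa$ is affine unless $u_1(x)$ and $u_2(x)$ lie strictly on opposite sides of $\kappa$. In that case its slope drops by $|v(x)|$. After relabelling, these points $x$ form the interval $I=(c_2,b_1)$. Equations (5) and (6) give

$$0<2\|v\|^2\le\int_Ig'v\,dx=h\,\delta\,\bar v .$$

Here $\delta=|I|$, $\bar v$ is the mean of $v$ over $I$, and $h=g'(y)>0$ for some $y\in\bar I$. Together with (A5), this yields

$$\frac{\bar v}\delta\le\frac h{2\pi^2}\ln\frac1\delta+C\eta .\tag{19}$$

If one of the gaps had length $r=c_i-b_i\ge\delta$, Lemma 2 would give it positive mass. So both gaps are shorter than $\delta$, and Lemma 2 applies to both measures with $r=\delta$. For $x\in I$ we get

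$$\frac{v(x)}\delta=\frac{\rho_1([x,b_1])+\rho_2([c_2,x])}\delta\ge\varepsilon\rho_0(c_0)+\frac h{2\pi^2}\ln\frac1\delta-C\eta .$$

The logarithmic term is the same as in (19). So $\varepsilon\rho_0(c_0)\le C\eta$, which is false if $\eta_0$ is small. This proves uniqueness.

Now let $\Omega<\infty$, and let $f$ be nonconstant on $[c_0(\kappa),\sqrt2]$. For $(\kappa',\mu)$ near $(\kappa,0)$, the unique minimiser depends continuously on $(\kappa',\mu)$, and Lemma 1 applies to it. For $\mu\ne0$ it differs from $\rho_0$, whose multiplier is zero. Hence its value $s$ of $S$ satisfies $\mu(s-s_0(\kappa'))<0$.

By the intermediate value theorem, every $(\kappa',s)$ near $(\kappa,s_0(\kappa))$ is reached by some $\mu$. At such a point every optimal measure minimises $\mathscr E+\mu S$, so it is unique. Moreover $\Phi_{\kappa'}$ has a supporting line of slope $-\mu$ there. This gives convexity, and with Lemma 1(i) it gives differentiability. Part (a) is proved. ∎

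### 5.2 The boundary cannot cross the minimum continuously

From now on $f$ is given by (4). Say that a measure has *type A* if $u(0)\ge\kappa$, that is $c\ge0$, and *type B* otherwise. Limits of measures of type A have type A. The main point is that type B is also preserved.

For $z\le0$, define the concave functional

$$S_z[\rho]=\int_0^\infty f'\,(u\wedge\kappa)\,dx+\int_z^0|f'|\,(\kappa-u)\,dx .$$

Then $S_z\le S$, with equality when $z=c\wedge0$.

**Lemma 3.** *Let $\kappa_n\to\kappa\in(0,1)$ and $\nu_n\to\nu\in(0,1)$. Let $\rho_n$ have type B for $\kappa_n$, with boundary $c_n$, and suppose that it minimises $\mathscr E-\nu_nS_{c_n}$. If $\rho_n$ converges to an optimal measure $\rho$ of type A, then*

$$\nu(\Omega-C)\le2\pi^2\rho_0(0),$$

*where $C$ is an absolute constant.*

*Proof.* On measures with $u(0)<\kappa_n$, the functional $S_{c_n}$ equals $\int f(x\vee c_n)\,d\rho$ up to a constant. So, in the notation of Appendix A, $\rho_n$ is the equilibrium measure for $\psi_n=-\nu_nf(x\vee c_n)$.

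Pass to a subsequence with $c_n\to z\le0$. By (A3), $\rho$ is the equilibrium measure for $\psi=-\nu f(x\vee z)$, and its effective potential satisfies $\zeta(z)=0$. Also $u(z)=\kappa\le u(0)$, so $b\le z\le0\le c$. On $[b,z]$ the function $\zeta\ge0$ is strictly convex and vanishes at both ends. Hence $z=b$.

*Case $b<0$.* We show that this contradicts optimality. For small $t>0$, the inequality $\zeta(b+t)\ge\zeta(b)$ gives

$$\int\ln\Big(1+\frac t{b-y}\Big)d\rho_L(y)\le C_\rho\,t .$$

By Fatou's lemma $\int(b-y)^{-1}d\rho_L(y)<\infty$, and so $\rho([b-r,b])=o(r)$.

We now move a small mass $t$ across the gap. Fix a small $r_0>0$, and let $\gamma$ be the normalised restriction of $\rho$ to $(-\infty,b-r_0]$. With $\phi$ as in Lemma 1, put

$$\sigma=\rho+t(\gamma-\rho_R/\kappa)+\tau\phi\rho_R .$$

By (5),

$$S[\sigma]-S[\rho]=\int f(x\vee b)\,d(\sigma-\rho)+G(t),\qquad G(t)=\int_{b-r_0}^b|f'(x)|\,\big(t-\rho([x,b])\big)_+dx .$$

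We have $G(t)=O(t)$. We also have $G(t)/t^2\to\infty$, because $\rho([b-r,b])=o(r)$ and $|f'|\ge\alpha\,\omega(|b|)>0$ to the left of $b$.

Choose $\tau=O(t)$ so that $S[\sigma]=S[\rho]$. Since $\zeta=0$ on the support of $\sigma-\rho$,

$$\mathscr E[\sigma]-\mathscr E[\rho]=\nu\int f(x\vee b)\,d(\sigma-\rho)+O(t^2)=-\nu G(t)+O(t^2)<0 .$$

This is the desired contradiction.

*Case $b=z=0$.* Let $\Theta=2U^\rho-2U^{\rho_0}$, and let $\Delta_t$ be the second difference defined in Appendix A. On $[-\sqrt2,\sqrt2]$ we have $\Theta=\zeta-\psi+\text{const}$. Since $\zeta\ge0=\zeta(0)$, it follows that $\Delta_t\Theta(0)\ge\nu f(t)$ for $t\le1$. For $t>1$, (A3) gives $|\Delta_t\Theta(0)|\le C\nu$.

The function $t\mapsto t^{-2}\ln|1-t^2/y^2|$ has integral zero on $(0,\infty)$, and it changes sign once, from negative to positive. Hence $\int_r^\infty\Delta_tU^\rho(0)\,t^{-2}dt\le0$ for every $r>0$. Letting $r\to0$ and applying (A4) to $\rho_0$, we obtain

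$$\nu\int_0^1\frac{f(t)}{t^2}\,dt-C\nu\le2\pi^2\rho_0(0).$$

The integral is at least $\Omega-1$. ∎

*Proof of Theorem 3(c).* Put $\nu=-\mu$. A minimiser of $\mathscr E-\nu S$ also minimises $\mathscr E-\nu S_{c\wedge0}$. For large $\Omega$ the inequality of Lemma 3 fails. So, for each type, the set of $\kappa$ admitting a minimiser of that type is closed. By (A2), minimisers have type A at $\kappa=\frac12-\nu$ and type B at $\kappa=\frac12+\nu$. Both types therefore occur at some intermediate $\kappa$. ∎

### 5.3 Corners near the typical line

We prove Theorem 3(b). Let $\Omega=\infty$, let $\rho$ be optimal with $s>s_0(\kappa)$, and put $z=c\wedge0$.

By Lemma 1(iv), $\rho$ minimises $\mathscr E$ on the convex set $\{S_z\ge s\}$. Translates far to the right satisfy this constraint strictly. So the Lagrange multiplier theorem shows that $\rho$ minimises $\mathscr E-\nu S_z$ for some $\nu\ge0$. Since $\rho\ne\rho_0$, we have $\nu>0$. Testing with $\rho^\tau$ gives $\nu=-\mu$.

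As $(\kappa,s)\to(\frac12,s_0(\frac12))$, we have $\rho\to\rho_0$ and $c\to0$. We also have $\nu\to0$. Indeed, translating $\rho_0$ to the right by $t$ costs an energy $t^2$ and raises $S_0$ by at least $t\int_0^{\sqrt2}\omega\rho_0$. So $\limsup\nu\le C_\omega t$ for every $t>0$.

*Coexistence.* Fix a small $\theta>0$, and consider the curve $s=s_0(\kappa)+\delta$ with $|\kappa-\frac12|\le\theta$. For $\delta$ small enough, the optimal measures have type A at its left end and type B at its right end. Along a convergent sequence of type B, the limit of $\nu$ is positive, since otherwise the limiting measure would be $\rho_0$. By Lemmas 1(v) and 3, each type occupies a closed part of the curve. So optimal measures $\rho_A$ and $\rho_B$ coexist at some $\kappa_\delta$. As $\theta$ is arbitrary, we can take $\kappa_\delta\to\frac12$.

*The multipliers differ.* Suppose that both measures have the same $\nu$. They minimise $\mathscr E-\nu S_0$ and $\mathscr E-\nu S_{c_B}$ respectively. The comparison principle of Appendix A gives $v=u_A-u_B\ge0$, and $v(0)>0$ by the definition of the types.

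Fix a small $r>0$, and take $\delta$ so small that $|c_A|,|c_B|<r$ and $\nu<r$. By (5),

$$0=S[\rho_A]-S[\rho_B]\ge\omega(r)\Big(\int_r^\infty v-\int_{-r}^0v\Big).\tag{20}$$

Since $\omega\le1$ is concave, $x^2-\nu f$ is strictly convex on $[r,\infty)$. By (8), neither support has a gap in this half-line. Both measures are close to $\rho_0$ for small $\delta$, so both supports contain $[2r,1]$. Hence $U^{\rho_A}-U^{\rho_B}$ is constant almost everywhere on $[2r,1]$.

Integrate this difference against $\chi'$, where $\chi(x)=(x-2r)_+(1-x)_+$. An integration by parts gives $\int Tv\,dx=0$, with

$$T(x)=(1-2r)\ln|(x-2r)(x-1)|-2\int_{2r}^1\ln|x-y|\,dy .$$

On $[2r,1]$ we have $T\le C$. Outside this interval, $T(x)=-\int\chi(y)(x-y)^{-2}dy<0$. On $[-r,0]$ we have $T\le\frac12\ln(3r)+C$. Using (20),

$$0=\int Tv\,dx\le\Big(\tfrac12\ln(3r)+2C\Big)\int_{-r}^0v\,dx .$$

The constant $C$ is absolute, so the right side is negative for small $r$. This contradiction shows that the multipliers differ, and Theorem 3 is proved. ∎

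## 6 Conclusion

Truncating a linear statistics allows two optimal configurations of the Coulomb gas to coexist. The passage of $\lambda_K$ through an extremum of $f$ can then be a first-order transition. Away from the typical line, this happens for a quadratic function in a Jacobi ensemble, and infinitely often for $\sin^2\lambda$ in the Gaussian ensembles. Near the typical line of the Gaussian ensembles, Dini's condition is the sharp requirement on the modulus of continuity of $f'$ that excludes it.

Two questions remain open. Theorem 3(a) gives uniqueness and differentiability, but it does not determine the order of the continuous transitions when $f$ has limited smoothness. Theorem 1 locates first-order transitions only for small $s$, and we have not determined where they meet the line of infinite-order transitions predicted in [9].

## Appendix A. Some facts from potential theory

Throughout the appendices $V(x)=x^2$.

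**Equilibrium measures.** For Lipschitz $\psi$, the functional $\mathscr E[\rho]+\int\psi\,d\rho$ has a unique minimiser $\rho_\psi$. It has compact support and a continuous potential. For a constant $\ell_\psi$, its effective potential satisfies

$$\zeta:=2U^{\rho_\psi}+x^2+\psi-\ell_\psi\ge0\ \text{ on }\mathbb R,\qquad\zeta=0\ \text{ on }\operatorname{supp}\rho_\psi .\tag{A1}$$

Conversely, these conditions characterise $\rho_\psi$, even if they are only assumed outside a set of capacity zero [12, Chapter I].

**Comparison principle.** *For $i=1,2$, let $\rho_i$ minimise $J_i=\mathscr E+\int F_i(x,u(x))\,dx$, and suppose that one of the two minimisers is unique. If $F_1-F_2$ is nondecreasing in $u$, then $u_1\le u_2$.* Here the integrands are normalised by subtracting $F_i(x,u_0(x))$.

To prove this, let $\rho_\wedge$ and $\rho_\vee$ have the tails $u_1\wedge u_2$ and $u_1\vee u_2$. They have the same midpoint as $\rho_1$ and $\rho_2$. Since $\||v|\|\le\|v\|$, equation (6) gives $\mathscr E[\rho_\wedge]+\mathscr E[\rho_\vee]\le\mathscr E[\rho_1]+\mathscr E[\rho_2]$. The hypothesis on $F_1-F_2$ then gives $J_1[\rho_\wedge]+J_2[\rho_\vee]\le J_1[\rho_1]+J_2[\rho_2]$. So $\rho_\wedge$ and $\rho_\vee$ are minimisers too, and uniqueness concludes.

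Let $\rho$ be either $\rho_\psi$ with $|\psi'|\le\eta$, or a minimiser of $\mathscr E+\mu S$ with $|\mu f'|\le\eta$. Comparison with $F=\pm\eta u$ gives

$$u_0(x+\eta/2)\le u(x)\le u_0(x-\eta/2).\tag{A2}$$

For $\eta\le1$, the support lies in $[-2,2]$.

**Stability.** The principle of domination [12, Theorem II.3.2] applies to compactly supported probability measures $\rho$ and $\sigma$ of finite energy. It states that if $U^\rho\le U^\sigma+\text{const}$ holds $\rho$-almost everywhere, then it holds everywhere. With (A1), it gives for $1$-Lipschitz $\psi$ and $\tilde\psi$

$$\sup_{\mathbb R}\big|(2U^{\rho_\psi}-\ell_\psi)-(2U^{\rho_{\tilde\psi}}-\ell_{\tilde\psi})\big|\le\sup_{[-2,2]}|\psi-\tilde\psi| .\tag{A3}$$

**Inversion.** Let $\Delta_tF(x)=F(x+t)+F(x-t)-2F(x)$. By Fourier transformation,

$$\rho=-\frac1{\pi^2}\int_0^\infty\Delta_tU^\rho\,\frac{dt}{t^2}.\tag{A4}$$

This holds in the sense of distributions, and pointwise wherever $\rho$ has a smooth density.

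**A capacity bound.** Let $v$ be supported in $[-2,2]$, and let $\bar v$ be its mean over a subinterval of length $\delta\le1$. Then

$$\pi^2\bar v^2\le\|v\|^2\big(\ln(1/\delta)+C\big).\tag{A5}$$

Indeed, let $\gamma$ be the uniform probability on this subinterval minus the uniform probability on $[2,3]$. Then $\bar v=\frac1\pi\operatorname{Re}\int_0^\infty\hat v\,\overline{\hat\gamma}\,dk$. The integral $\int_0^\infty|\hat\gamma|^2dk/k$ is the logarithmic energy of $\gamma$, which is at most $\ln(1/\delta)+C$. Cauchy–Schwarz gives (A5).

## Appendix B. Proof of Lemma 2

We compare $\rho$ with $\tilde\rho=\rho_{\tilde\psi}$, where $\tilde\psi(x)=g(x\vee y)-g(y)$.

**Step 1: the density of $\tilde\rho$.** The function $\tilde\psi(x)-h(x-y)_+$ has a derivative with modulus of continuity $\eta\omega$. Its second difference is therefore bounded by $\eta\int_0^t\omega(2t')\,dt'$. Hence, for every $x$ and every $l\le\frac12$,

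$$\int_0^l\Delta_t\tilde\psi(x)\,\frac{dt}{t^2}\ge h\Big(\ln\frac l{|x-y|}-1\Big)_+-\eta\Omega .\tag{B1}$$

Fix $l=l(\varepsilon)\le\frac12$ such that $\rho_0\ge(1-\varepsilon/2)\rho_0(c_0)$ on $[c_0-3l,c_0+3l]$. Let $\tilde\Theta=2U^{\tilde\rho}-2U^{\rho_0}$. By (A3), the oscillation of $\tilde\Theta$ on $\mathbb R$ is at most $C\eta$. On $[-\sqrt2,\sqrt2]$ we have $\tilde\zeta=\tilde\Theta+\tilde\psi+\text{const}$ and $0\le\tilde\zeta\le C_1\eta$.

We claim that $\tilde\zeta=0$ on $[c_0-l,c_0+l]$. Suppose that $\tilde\zeta(x_0)>0$ at a point of this interval. Let $x$ maximise $\tilde\zeta(x)-C_1\eta(x-x_0)^2/l^2$ over $[-\sqrt2,\sqrt2]$. Then $|x-x_0|<l$ and $\tilde\zeta(x)>0$, so $\tilde\rho$ vanishes near $x$. Moreover $\Delta_t\tilde\zeta(x)\le C\eta t^2$ for $t\le l$. By (A4), (B1) and (3),

$$0=\rho_0(x)-\frac1{2\pi^2}\int_0^\infty\Delta_t\tilde\Theta(x)\,\frac{dt}{t^2}\ge\frac\varepsilon2\rho_0(c_0)-C\eta .$$

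This is impossible for small $\eta_0$, which proves the claim.

Thus $\tilde\Theta=-\tilde\psi+\text{const}$ on $[c_0-l,c_0+l]$. We use (A4) again, with $l/2$ in place of $l$ in (B1). It gives

$$\tilde\rho(x)\ge\varepsilon\rho_0(c_0)+\frac h{2\pi^2}\ln\frac1r-C\eta\qquad\text{for almost every }x\in[y-2r,y+2r].\tag{B2}$$

**Step 2: $\rho$ is an equilibrium measure.** We show that $\rho=\rho_\psi$ for an $\eta$-Lipschitz $\psi$ with $\psi'=0$ on $x<b$ and $\psi'=g'$ on $x>c$.

If $b=c$, equation (5) shows that the derivative of $S$ at $\rho$ along the segment to any $\sigma$ is $\int f(x\vee c)\,d(\sigma-\rho)$. So we can take $\psi=g(x\vee c)$.

If $b<c$, the function $W=2U^\rho+x^2$ is convex on $[b,c]$. By (8), on this interval $W$ attains its minimum $\ell_L$ at $b$, and $W+g$ attains its minimum $\ell_R$ at $c$. Hence $0\le W'\le\eta$ on $(b,c)$. We take $\psi$ equal to $-\ell_L$ on $x\le b$, to $-W$ on $[b,c]$, and to $g-\ell_R$ on $x\ge c$. Then (8) gives (A1).

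**Step 3: comparison.** For any $\eta$-Lipschitz $\psi$, the function $2U^{\rho_\psi}+x^2$ is $\eta$-Lipschitz on the convex hull of the support. Indeed, it equals $\ell_\psi-\psi$ on the support. In each gap it is convex, lies above $\ell_\psi-\psi$, and touches this function at both ends.

By (A2), $\Theta=2U^\rho-2U^{\tilde\rho}$ is therefore $2\eta$-Lipschitz on a fixed neighbourhood of $c_0$. Since $\psi'=\tilde\psi'$ outside $[y-2r,y+2r]$, (A3) shows that the oscillation of $\Theta$ on $\mathbb R$ is at most $C\eta r$. Moreover,

$$\int_p^q\Delta_t\Theta\,dx=\int_0^t\big[\Theta(q+x)-\Theta(q-x)-\Theta(p+x)+\Theta(p-x)\big]dx .$$

The right side is $O(\eta t^2)$ for $t\le r$, and the left side is $O(\eta r^2)$ for every $t$. By (A4), $|(\rho-\tilde\rho)([p,q])|\le C\eta r$. Together with (B2), this proves the lemma. ∎
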